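# Dual Updates in Convex Distributionally Robust Federated Learning: Tight Bounds up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning alternates between training on a weighted mixture of $N$ clients and updating the weights. We determine, up to logarithmic factors, how many such dual updates are needed for convex losses. In our model, each update is followed by a nearly exact weighted training run and one loss report from every client. One client may adjust the final model locally, and server computation is not counted. We assume that the model set has Euclidean diameter $D$ and that differences between client losses are $\zeta$-Lipschitz. Smoothness is not required.

We show that $\tilde O(\zeta D/\varepsilon)$ updates give duality gap $\varepsilon$, compared with the $\varepsilon^{-2}$ rate of multiplicative weights. For $\mu$-strongly convex losses, $\tilde O((\zeta^2/\mu\varepsilon)^{1/3})$ updates suffice, compared with the $\varepsilon^{-1/2}$ rate of accelerated dual ascent. Adding a fixed ridge term therefore gives $\tilde O((\zeta D/\varepsilon)^{2/3})$ for convex losses. The bounds are independent of the dimension and polylogarithmic in $N$. When $N$ and the dimension are large enough, all three are optimal in this model up to logarithms, even among randomized algorithms.

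## I. INTRODUCTION

A federated model with small average loss can still serve some clients poorly. Agnostic federated learning [2] addresses this by minimizing the loss of the worst mixture of clients. The resulting algorithms usually have two loops. The inner loop trains on a weighted average of the client losses. The outer loop collects loss values and updates the weights, which form the dual variable.

*DRFA* [3] follows this pattern with local SGD in the inner loop. Krouka, Ben Issaid and Bennis [1] proposed *DRDM*, which adds dynamic regularization [4] to counter client drift. They state a duality gap of $O(T^{-3/8})$ after $T$ local steps and $O(T^{3/4})$ dual updates, and attribute the dominant term to the infrequent dual updates. This amounts to order $\varepsilon^{-2}$ updates for accuracy $\varepsilon$. Their measure of heterogeneity, the gradient dissimilarity $\Gamma$, appears only in a lower-order term.

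Suppose that drift correction succeeds completely, so that the inner loop solves the weighted problem it is given. *How many times must the weights still be changed?* Equivalently, how many ordinary training runs does one robust training run cost?

The classical answers are $\tilde O(\varepsilon^{-2})$ for convex losses and $\tilde O(\varepsilon^{-1/2})$ for strongly convex losses. We show that both can be improved polynomially, and that the true cost is governed by $\zeta=\sqrt\Gamma$.

| Losses | Classical bound | This paper, tight up to logarithms |
|---|---|---|
| Convex | $\tilde O((\zeta D/\varepsilon)^2)$ [8], [9] | $\zeta D/\varepsilon$ |
| Convex, common regularizer allowed | $\tilde O(\zeta D/\varepsilon)$ [12] | $(\zeta D/\varepsilon)^{2/3}$ |
| $\mu$-strongly convex | $\tilde O((\zeta^2/\mu\varepsilon)^{1/2})$ [12] | $(\zeta^2/\mu\varepsilon)^{1/3}$ |

The table counts weighted training runs in the model of Section II. A run may itself take many communication rounds.

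### A. RELATED WORKS

#### 1) DISTRIBUTIONALLY ROBUST OPTIMIZATION IN FL

Besides [1]–[3], *SCAFF-PD* [5] combines drift correction with an accelerated primal-dual method. Lan and Zhang [6] and Carmon et al. [7] obtain optimal or near-optimal rates with access to the gradients of individual losses. Our outer loop receives no gradients. It sees only trained models and their losses.

#### 2) REDUCTIONS TO WEIGHTED TRAINING

Multiplicative weights reduces worst-case optimization to $O(\varepsilon^{-2}\log N)$ weighted problems [8], [9]. This reduction underlies algorithms for minimax group fairness [10]. Klein and Young [11] show that the rate is necessary for Dantzig–Wolfe-type methods when $N$ is large and the losses are only assumed bounded.

Strong convexity makes the dual function smooth in the $\ell_1$ norm, which permits acceleration [12]. For general $\ell_1$-smooth objectives in high dimension, the accelerated rate is optimal up to logarithms [13]. Our method goes beyond these rates by using the Euclidean positions of the trained models as well as their losses.

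#### 3) MATRIX GAMES AND MISMATCHED GEOMETRY

The closest results concern two other settings. Karmarkar, O'Carroll and Sidford [14] solve $\ell_2$-$\ell_1$ matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. This corresponds to linear losses on a ball. Nearly matching lower bounds are known for deterministic [20] and randomized [21] algorithms.

Separately, objectives on the $\ell_1$ ball that are Lipschitz or smooth in the Euclidean norm can be minimized at rates $\tilde O(1/T)$ and $\tilde O(1/T^3)$, respectively [15]–[18]. Several of these works use the small movement of Steiner points of nested convex sets [19].

Neither line of work covers our problem. The Euclidean Lipschitz and smoothness constants of our dual function can grow polynomially in $N$. Moreover, nonlinear losses have no fixed payoff matrix to learn, and their subgradients can change abruptly between nearby models.

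### B. CONTRIBUTIONS

- We prove the three upper bounds in the table for convex, possibly nonsmooth losses with $\zeta$-Lipschitz differences. They hold for every compact convex set of client mixtures and tolerate small errors in training and reporting. To our knowledge, they are new for general convex losses.
- We construct a dual update whose total movement in the relevant directions is polylogarithmic, up to a term that the algorithm absorbs (Lemma 4). This handles unknown, nonlinear losses.
- We give matching lower bounds, up to logarithms, for large $N$ and dimension. In particular, a common regularizer that changes at every update cannot improve the exponent obtained with a fixed ridge term. The exponent $2/3$ in this lower bound is known for matrix games [20], [21], and we include a short proof of the form we need.

The method borrows levels and serious/null steps from bundle methods [22], [23], Gaussian averaging from the Steiner point [16], [19], second-order corrections from exponential weights [24], and a standard property of online ridge regression [25].

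Section II gives the model and the algorithm. Section III states the upper bounds, Section IV the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION & PROPOSED ALGORITHM

There are $N\ge2$ clients with losses $f_i:\mathcal W\to\mathbb R$, where $\mathcal W\subset\mathbb R^d$. Let $\Lambda$ be a nonempty compact convex subset of the probability simplex in $\mathbb R^N$. We consider

$$
\min_{w\in\mathcal W}\max_{\lambda\in\Lambda}F(w,\lambda),\qquad F(w,\lambda)=\sum_{i=1}^N\lambda_if_i(w).
$$

Define

$$
q(\lambda)=\min_{w\in\mathcal W}F(w,\lambda),\qquad 
\operatorname{Gap}(w,\lambda)=\max_{\lambda'\in\Lambda}F(w,\lambda')-q(\lambda).
$$

A **call** with weights $\lambda\in\Lambda$ returns a model $w\in\mathcal W$ and a loss report $y\in\mathbb R^N$ such that

$$
F(w,\lambda)\le q(\lambda)+\delta,\qquad \max_i|y_i-f_i(w)|\le\delta. \tag{1}
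$$

Any answer satisfying (1) is allowed. The *value* of the call is $h=\langle\lambda,y\rangle$, so $h\le q(\lambda)+2\delta$. We count each call as one dual update.

The algorithm knows the diameter $D$, the dissimilarity $\zeta>0$ and, if applicable, the strong convexity constant $\mu$ (see Section III). It has a *convex mode*, with $\kappa=\zeta D/\varepsilon$, and a *strongly convex mode*, with $\kappa=\zeta/\sqrt{\mu\varepsilon}$.

**In the algorithm and in Lemmas 1–5 we take $\zeta=1$.** This is achieved by dividing the losses, $\varepsilon$, $\delta$ and $\mu$ by $\zeta$. The norm $\|\cdot\|$ is Euclidean.

#### 1) MODEL RECOVERY

Let $\mathcal P$ be the convex hull of all pairs $(w,y)$ returned so far. The server maintains

$$
U_i(w)=\min_{(x,y)\in\mathcal P}\big\{y_i+2\|w-x\|\big\},\qquad 
V=\min_{w\in\mathcal W}\max_{\lambda\in\Lambda}\langle\lambda,U(w)\rangle. \tag{2}
$$

The number $V$ never increases when a call is added.

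At termination the server computes a minimizer $\hat w$ in the definition of $V$. Client 1 then performs a **final local step**: it returns a point $w_{\rm out}$ that minimizes

$$
f_1(x)+\|x-\hat w\| \tag{3}
$$

over $\mathcal W$ to within $\delta$. If $f_1$ is itself $\zeta$-Lipschitz, then $w_{\rm out}=\hat w$ is valid and the step can be omitted. In particular, it can be omitted for $G$-Lipschitz losses with the choice $\zeta=2G$.

#### 2) DUAL VARIABLE UPDATE

The dual routine has a horizon $\bar n$ and parameters

$$
K=1+\lceil\log_2(4\bar n)\rceil,\qquad R=\sqrt{2\ln\bar n},\qquad B=R\sqrt K+10,
$$

$$
\eta=\frac1{2048B},\qquad \beta=32\eta^2,\qquad H=2048B^2\ln(NK)+9.
$$

We take $\bar n$ to be the least positive integer with $\bar n>84H\kappa$. Since $H$ is polylogarithmic in $N\bar n$, this integer exists, and $H=O(\ln^3(N\kappa))$ for $\kappa\ge1$.

At step $t\le\bar n$ the routine receives $u_t,\Delta_t\in\mathbb R^N$ and $v_t\in\mathbb R^d$, with $\|\Delta_t\|_\infty\le1$ and $\|v_t\|\le1$. The vector $u_t$ defines a constraint on the weights. The vectors $v_t$ and $\Delta_t$ describe a change of model and the resulting change of losses.

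Each client $i$ has $K$ *copies* $j=(i,k)$, where $0\le k<K$. Copy $(i,k)$ predicts $\Delta_{t,i}$ from $v_t$ by ridge regression with parameter $\nu_k=2^k$. Explicitly, let $C^{(k)}$ be the lower triangular Cholesky factor of $\nu_kI+(\langle v_s,v_t\rangle)_{s,t}$. Its existing rows do not change when new inputs arrive. Set

$$
\xi_{jt}=\Delta_{t,i}-\sum_{s<t}C^{(k)}_{ts}r_{js},\qquad 
r_{jt}=\frac{\xi_{jt}}{C^{(k)}_{tt}},\qquad 
Q_{jt}=\sum_{s\le t}r_{js}^2, \tag{4}
$$

with $Q_{jt}=0$ for $t\le0$. Thus $\xi_{jt}$ is the prediction error.

For a probability vector $\pi$ on the copies, write $\bar\pi_i=\sum_k\pi_{(i,k)}$. Let $\Pi_t$ be the set of $\pi$ satisfying

$$
\bar\pi\in\Lambda,\qquad \langle\bar\pi,u_s\rangle\ge0\ \ (s\le t),\qquad \pi_j=0\ \text{ whenever }Q_{j,t-1}>2.
$$

Let $g=(g_{ks})$ consist of independent standard Gaussians. Let $\pi_t(g)$ be the unique maximizer over $\Pi_t$ of

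$$
J_t(\pi,g)=-\sum_j\pi_j\ln\pi_j+\sum_{s\le t}\sum_{j=(i,k)}\pi_j\big(\beta u_{s,i}+\eta r_{js}g_{ks}-2\eta^2\xi_{js}^2\big). \tag{5}
$$

The routine outputs $z_t=\mathbb E_g\,\bar\pi_t(g)$ for $t\ge0$. This vector is deterministic and lies in $\Lambda$. For $t\ge1$ it satisfies $\langle z_t,u_t\rangle\ge0$.

#### 3) OUTER LOOP

The server designates one earlier call as the *anchor*, with weights $\bar\lambda$ and value $\bar h$. Up to the error $\delta$, the numbers $\bar h$ and $V$ bracket the optimal value. Each phase shrinks this bracket.

**Algorithm 1: Main loop**

1. Make a call with any weights in $\Lambda$, and let $y$ be its report.
2. Make a call with weights in $\arg\max_{\lambda\in\Lambda}\langle\lambda,y\rangle$. Make it the anchor.
3. While $V-\bar h>\varepsilon/2$, run Algorithm 2.
4. Return $w_{\rm out}$ from (3), together with $\bar\lambda$.

**Algorithm 2: One phase**

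1. Fix $\omega=(V-\bar h)/3$ and $\ell=\bar h+2\omega$. Set $\alpha=1$ in convex mode and $\alpha=(\mu\omega/H^2)^{1/3}$ in strongly convex mode.
2. Restart the dual routine. Call $(1-\alpha)\bar\lambda+\alpha z_0$ to obtain $(w_1,y_1)$.
3. For rounds $t=1,2,\dots$:
   - **(a)** If $V\le\ell$, end the phase.
   - **(b)** Pass the input (6) below to the dual routine. Obtain $z_t$ and put $M_t=\langle z_t,y_t\rangle-\ell\ge0$.
   - **(c)** Call $(1-\alpha)\bar\lambda+\alpha z_t$, obtaining $(w',y')$ with value $h'$.
   - **(d)** If $h'\ge\ell-\omega$, make this call the anchor and end the phase.
   - **(e)** If $h'\ge\bar h+\alpha(M_t+\omega)/2$, the round is *serious*. Make this call the anchor, and obtain $(w_{t+1},y_{t+1})$ by calling $(1-\alpha)\bar\lambda+\alpha z_t$ with the new anchor. Otherwise the round is *null*, and $(w_{t+1},y_{t+1})=(w',y')$.

The input in (b) depends on a scale $s_t>0$:

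$$
u_t=\frac{y_t-\ell\mathbf 1}{s_t},\qquad 
\Delta_t=\frac{y_{t-1}-y_t-c_t\mathbf 1}{2\sigma_t},\qquad 
v_t=\frac{w_{t-1}-w_t}{\sigma_t}. \tag{6}
$$

Here $\sigma_t=\max\{s_{t-1},s_t,\|w_{t-1}-w_t\|\}$. The number $c_t$ is the point closest to zero in the interval spanned by the entries of $y_{t-1}-y_t$. If $t=1$ or round $t-1$ was serious, we instead set $\Delta_t=0$ and $v_t=0$.

In convex mode, $s_t=D$. In strongly convex mode, $s_t$ is the least positive solution of

$$
(\mu/\alpha)\,s_t^2=M_t+\omega. \tag{7}
$$

Both sides depend on $s_t$. Lemma 5 shows that a solution exists, and finding it requires no calls.

## III. CONVERGENCE ANALYSIS

**Definition 1 (Dissimilarity).** The losses are *$\zeta$-dissimilar* if $f_i-f_j$ is $\zeta$-Lipschitz on $\mathcal W$ for all $i,j$.

For differentiable losses, the weighted gradient dissimilarity of [1] equals $\Gamma=\sup_{w,i,j}\|\nabla f_i(w)-\nabla f_j(w)\|^2$. Hence $\zeta=\sqrt\Gamma$ is admissible. Adding a common function to all losses does not change $\zeta$.

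**Assumption 1 (Bounded Domain).** The set $\mathcal W$ is compact and convex, with diameter at most $D$.

**Assumption 2 (Convex, Dissimilar Losses).** The losses are continuous, convex and $\zeta$-dissimilar. In strongly convex mode each is $\mu$-strongly convex with $\mu>0$. In convex mode we put $\mu=0$.

**Assumption 3 (Training Accuracy).** Every call satisfies (1).

These assumptions hold throughout the section. Write $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$.

**Lemma 1.** *For two calls $(\lambda,w,y)$ and $(\lambda',w',y')$,*

$$
\langle\lambda,y'-y\rangle\ge\frac\mu4\|w-w'\|^2-4\delta,\qquad 
\operatorname{osc}(y-y')\le\|w-w'\|+4\delta.
$$

*Proof.* Let $w^\circ$ minimize $F(\cdot,\lambda)$. Then $F(w',\lambda)-q(\lambda)\ge\frac\mu2\|w'-w^\circ\|^2$ and $\delta\ge\frac\mu2\|w-w^\circ\|^2$. Adding gives

$$
F(w',\lambda)\ge q(\lambda)+\tfrac\mu4\|w-w'\|^2-\delta.
$$

Now use $\langle\lambda,y'\rangle\ge F(w',\lambda)-\delta$ and $\langle\lambda,y\rangle\le q(\lambda)+2\delta$. The second inequality follows from Definition 1 and (1). ∎

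**Lemma 2.** *For a copy $j=(i,k)$, write $C=C^{(k)}$ and $\nu=\nu_k$. Then*

$$
\nu\le C_{tt}^2\le\nu+1,\qquad \sum_{s<t}C_{ts}^2\le1,\qquad |r_{jt}|\le|\xi_{jt}|\le1+\sqrt{Q_{j,t-1}}.
$$

*Moreover, for every $a\in\mathbb R^d$,*

$$
Q_{jt}\le\|a\|^2+\frac1\nu\sum_{s\le t}(\Delta_{s,i}-\langle a,v_s\rangle)^2. \tag{8}
$$

*Proof.* Restrict $C$ to its first $t$ rows and columns. The number $C_{tt}^2$ is a Schur complement of $CC^\top\succeq\nu I$, so it is at least $\nu$. Also, $\sum_{s\le t}C_{ts}^2=\nu+\|v_t\|^2\le\nu+1$. These facts and Cauchy–Schwarz give the first display.

Let $A$ be the matrix with rows $v_s^\top$, and put $e_s=\Delta_{s,i}-\langle a,v_s\rangle$. The matrix $C^{-1}[A,\sqrt\nu I]$ has orthonormal rows. By (4), it maps $(a,e/\sqrt\nu)$ to $(r_{js})_{s\le t}$. This proves (8). ∎

The next lemma says that $V$ is essentially attained by the recovered model. It also supplies affine lower bounds on all reports, which the algorithm never needs to compute.

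**Lemma 3.** *At any time after the first call:*

*(a) The final local step gives $\max_{\lambda\in\Lambda}F(w_{\rm out},\lambda)\le V+2\delta$.*

*(b) There are $\lambda^*\in\Lambda$, vectors $a_i$ with $\|a_i\|\le1$, and numbers $b_i$ such that $\sum_i\lambda_i^*a_i=0$, $\sum_i\lambda_i^*b_i=V$, and*

$$
y_i\ge b_i+2\langle a_i,w\rangle
$$

*for every client $i$ and every pair $(w,y)$ returned so far.*

*Proof.* See Appendix B. ∎

The main estimate concerns the dual routine alone.

**Lemma 4 (Movement of the Weights).** *Suppose that the dual routine receives $n\le\bar n$ inputs. Suppose also that some $\lambda^*\in\Lambda$ and vectors $a_i$ with $\|a_i\|\le1$ satisfy $\langle\lambda^*,u_t\rangle\ge0$ for all $t\le n$, and*

$$
\sum_{t=1}^n\sum_i\lambda_i^*\,|\Delta_{t,i}-\langle a_i,v_t\rangle|\le2\sum_{t=1}^n\langle\lambda^*,u_t\rangle. \tag{9}
$$

*Then, for any $\Delta_{n+1}$ with $\|\Delta_{n+1}\|_\infty\le1$,*

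$$
\sum_{t=1}^n|\langle z_t-z_{t-1},\Delta_{t+1}\rangle|\le H+\frac1{32}\sum_{t=1}^n\langle z_t,u_t\rangle. \tag{10}
$$

*Proof.* See Appendix C. ∎

Call a round *completed* if it reaches step (e).

**Lemma 5 (Length of a Phase).** *Consider a phase with $\delta\le\alpha\omega/32$. Assume $\omega\le D$ in convex mode and $\mu\omega\le1$ in strongly convex mode. Then every round $t\le\bar n$ is well defined. If $n\le\bar n$ rounds have been completed, then*

$$
n\le\frac{14HD}{\omega}\quad\text{(convex mode)},\qquad 
n\le38\Big(\frac{H^2}{\mu\omega}\Big)^{1/3}\quad\text{(strongly convex mode)}.
$$

*When the phase ends, $V-\bar h\le2\omega$.*

*Proof.* See Appendix D. ∎

Summing over phases gives the main result, which we state for general $\zeta$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1, including its final local step, returns a pair with $\operatorname{Gap}(w_{\rm out},\bar\lambda)\le\varepsilon$ in each of the following cases.*

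*(a) **Convex losses.** If $\kappa=\zeta D/\varepsilon\ge1$ and $\delta\le\varepsilon/192$, the number of calls is*

$$
O\Big(\frac{\zeta D}{\varepsilon}\,\ln^3(N\kappa)\Big).
$$

*(b) **Strongly convex losses.** If $\kappa=\zeta/\sqrt{\mu\varepsilon}\ge1$ and $\delta\le\varepsilon/(350(H\kappa)^{2/3})$, the number of calls is*

$$
O\Big(\Big(\frac{\zeta^2}{\mu\varepsilon}\Big)^{1/3}\ln^2(N\kappa)\Big).
$$

*The implied constants are absolute.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold in convex mode, with $\kappa=\zeta D/\varepsilon\ge1$. Fix $w_0\in\mathcal W$ and add $\frac{\varepsilon}{2D^2}\|w-w_0\|^2$ to every loss. Then $O(\kappa^{2/3}\ln^2(N\kappa))$ calls on the regularized losses and one final local step give duality gap at most $\varepsilon$ for the original problem. It suffices that $\delta\le c\,\varepsilon/(\kappa^{2/3}\ln^2(N\kappa))$, for an absolute constant $c>0$.*

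*Proof.* The regularized losses are $\zeta$-dissimilar and $(\varepsilon/D^2)$-strongly convex. Apply Theorem 1(b) with target $\varepsilon/2$. The added term takes values in $[0,\varepsilon/2]$, so removing it increases the gap by at most $\varepsilon/2$. ∎

In terms of the number $S$ of dual updates, the three rates are $\tilde O(S^{-1})$, $\tilde O(S^{-3})$ and $\tilde O(S^{-3/2})$. None involves a smoothness or Lipschitz constant of an individual loss. Those constants affect only the cost of the inner loop.

Two special cases are worth recording. For linear losses on a ball, a regularized call takes two matrix-vector products, so Corollary 1 recovers the $\ell_2$-$\ell_1$ bound of [14]. For $L$-smooth, $\mu$-strongly convex losses, accelerated gradient descent implements a call with $O(\sqrt{L/\mu}\,\ln(2+LD^2/\delta))$ exact gradients of $F(\cdot,\lambda)$. With full participation, Theorem 1(b) then gives $\tilde O(\sqrt{L/\mu}\,(\zeta^2/\mu\varepsilon)^{1/3})$ communication rounds. Apart from the final model, the server needs only weighted gradient sums and scalar loss reports.

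## IV. LOWER BOUNDS

A **regularized call** minimizes $F(\cdot,\lambda)+\psi$ and reports the losses at the minimizer. The server may choose the continuous convex function $\psi$ anew at every call. This includes linear and proximal terms centered at earlier models.

**Theorem 2.** *Let $\Lambda$ be the full simplex and $\delta=0$. Consider a randomized algorithm that accesses the losses through at most $S$ calls and the final local step. Suppose that, for every instance and every valid rule for answering, it returns an $\varepsilon$-minimizer of $\max_if_i$ with probability at least $1/2$. There is an absolute constant $c>0$ such that the following hold for all sufficiently large $\kappa$.*

*(a) For convex losses and $\kappa=\zeta D/\varepsilon$, we have $S\ge\kappa/4-2$. Instances with $N=d=O(\kappa)$ suffice.*

*(b) For convex losses, regularized calls and $\kappa=\zeta D/\varepsilon$, we have $S\ge c\kappa^{2/3}$.*

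*(c) For $\mu$-strongly convex losses and $\kappa=\zeta/\sqrt{\mu\varepsilon}$, we have $S\ge c\kappa^{2/3}$, even with regularized calls. A domain of diameter $\sqrt{8\varepsilon/\mu}$ suffices.*

*In (b) and (c), instances with $N=2d=O(\kappa^{2/3})$ suffice.*

*Proof.* See Appendix F. ∎

Thus regularization reduces the number of dual updates from $\tilde\Theta(\zeta D/\varepsilon)$ to $\tilde\Theta((\zeta D/\varepsilon)^{2/3})$. A fixed ridge term already achieves this reduction. The lower bounds concern the call model only. They do not restrict protocols in which the outer loop also receives individual gradients or local models.

## V. CONCLUSION

For convex losses with bounded dissimilarity, robust training reduces to polynomially fewer weighted training runs than multiplicative weights or accelerated dual ascent guarantee. In the call model, the optimal exponents of $1/\varepsilon$ are $1$ for convex losses, $2/3$ with a regularizer, and $1/3$ under strong convexity.

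Logarithmic gaps remain. The server evaluates Gaussian expectations of entropy-regularized convex programs exactly, and we give no running-time bound or experiments. Every client reports a loss after each call, so partial participation in the dual update is not covered.

## REFERENCES

[1] M. Krouka, C. Ben Issaid, and M. Bennis, "Distributionally robust federated learning with client drift minimization," arXiv:2505.15371, 2025.

[2] M. Mohri, G. Sivek, and A. T. Suresh, "Agnostic federated learning," *ICML*, 2019.

[3] Y. Deng, M. M. Kamani, and M. Mahdavi, "Distributionally robust federated averaging," *NeurIPS*, 2020.

[4] D. A. E. Acar et al., "Federated learning based on dynamic regularization," *ICLR*, 2021.

[5] Y. Yu, S. P. Karimireddy, Y. Ma, and M. I. Jordan, "Scaff-PD: Communication efficient fair and robust federated learning," arXiv:2307.13381, 2023.

[6] G. Lan and Z. Zhang, "Optimal methods for convex risk averse distributed optimization," arXiv:2203.05117, 2022.

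[7] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," *COLT*, 2021.

[8] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, 1999.

[9] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," *NeurIPS*, 2017.

[10] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, and A. Roth, "Minimax group fairness: Algorithms and experiments," *AIES*, 2021.

[11] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, 2015.

[12] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[13] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

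[14] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[15] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[16] D. Martínez-Rubio and C. Guzmán, "Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates," arXiv:2609.20701, 2026.

[17] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization," arXiv:2609.21880, 2026.

[18] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[19] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," *SODA*, 2020.

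[20] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," *COLT*, 2025.

[21] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[22] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Math. Program.*, 1995.

[23] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Math. Program.*, 2015.

[24] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, 2007.

[25] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *Theor. Comput. Sci.*, 2013.

[26] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, 1975.

[27] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

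## APPENDIX

### A. OVERVIEW OF THE PROOF

A serious round raises the anchor value, which can rise only by $\omega$ before the phase ends. A null round forces the weights to move in the direction of the next loss difference. It therefore suffices to bound this movement.

We use $\mathbb E\max_{\Pi_t}J_t$ as a potential. Each loss difference splits into a regression prediction and an error. The prediction corresponds to a short shift of $g$, so Gaussian integration by parts bounds the movement along it *linearly* in the change of potential. The quadratic penalty in (5) pays for movement along the error.

Nonlinear losses can make the regression errors large. By Lemma 3(b), however, the reports deviate from suitable affine functions only upward. Under $\lambda^*$, the mean deviation is at most the slack $\langle\lambda^*,y_t\rangle-\ell$. The term $\beta u_t$ in (5) rewards this slack, which offsets the penalty and keeps the potential bounded below. The copies allow each client to use a ridge parameter suited to its own total deviation, so that all relevant predictions stay bounded.

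### B. PROOF OF LEMMA 3

(a) Let $(x,y)\in\mathcal P$. Convexity and (1) give $f_i(x)\le y_i+\delta$. By dissimilarity, the choice of $w_{\rm out}$, and dissimilarity again,

$$
\begin{aligned}
f_i(w_{\rm out})&\le f_1(w_{\rm out})+\|w_{\rm out}-\hat w\|+(f_i-f_1)(\hat w)\\
&\le f_1(x)+\|x-\hat w\|+\delta+(f_i-f_1)(\hat w)\\
&\le f_i(x)+2\|x-\hat w\|+\delta.
\end{aligned}
$$

Hence $f_i(w_{\rm out})\le U_i(\hat w)+2\delta$ for every $i$, which proves (a).

(b) Each $U_i$ is convex and $2$-Lipschitz on $\mathbb R^d$. By the minimax theorem, there is $\lambda^*\in\Lambda$ such that $\hat w$ minimizes $\sum_i\lambda_i^*U_i$ over $\mathcal W$, with value $V$.

Projection onto $\mathcal W$ does not increase any $U_i$, so $\hat w$ is also a minimizer over $\mathbb R^d$. The subdifferential sum rule gives $2a_i\in\partial U_i(\hat w)$ with $\sum_i\lambda_i^*a_i=0$. These vectors satisfy $\|a_i\|\le1$.

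Put $b_i=U_i(\hat w)-2\langle a_i,\hat w\rangle$. Then $\sum_i\lambda_i^*b_i=V$, and every returned pair satisfies $y_i\ge U_i(w)\ge b_i+2\langle a_i,w\rangle$. ∎

### C. PROOF OF LEMMA 4

**Two elementary inequalities.** Let $Y$ be a Lipschitz $C^1$ function of a standard Gaussian vector $g$. If its derivative along a vector $\theta$ satisfies $|\partial_\theta Y|\le L_0$, then

$$
|\mathbb E\,\partial_\theta Y|\le R\|\theta\|\,\mathbb E|Y|+L_0e^{-R^2/2}. \tag{11}
$$

To see this, assume $\theta\ne0$ and put $\gamma=\langle g,\theta\rangle/\|\theta\|$. Integration by parts gives $\mathbb E\,\partial_\theta Y=\|\theta\|\,\mathbb E[\gamma Y]$. Let $\chi(\gamma)=\operatorname{sign}(\gamma)(|\gamma|-R)_+$. Since $|\gamma-\chi(\gamma)|\le R$, the part $\gamma-\chi(\gamma)$ contributes at most the first term of (11). The variable $\chi(\gamma)$ has mean zero and is independent of $g^\perp=g-\gamma\theta/\|\theta\|$. Therefore

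$$
\|\theta\|\,|\mathbb E[\chi(\gamma)Y(g)]|
=\|\theta\|\,\big|\mathbb E[\chi(\gamma)(Y(g)-Y(g^\perp))]\big|
\le L_0\,\mathbb E[\gamma\chi(\gamma)].
$$

Finally, $\mathbb E[\gamma\chi(\gamma)]=\Pr(|\gamma|>R)\le e^{-R^2/2}$.

Next, let $p,p'$ be probability vectors, and let $|c_j|\le1$ on their supports. With squares taken entrywise,

$$
|\langle p'-p,c\rangle|\le2\,\mathrm{KL}(p'\|p)+\min\{\langle p,c^2\rangle,\langle p',c^2\rangle\}. \tag{12}
$$

Indeed, put $\tau_j=\sqrt{p'_j}-\sqrt{p_j}$. Then $p'_j-p_j=2\sqrt{p_j}\,\tau_j+\tau_j^2$, so the left side is at most $\langle p,c^2\rangle+2\|\tau\|^2$. The same bound holds with $p$ and $p'$ exchanged. The standard inequality $\|\tau\|^2\le\mathrm{KL}(p'\|p)$ gives (12).

**Notation.** Put

$$
\varphi_t(g)=\max_{\pi\in\Pi_t}J_t(\pi,g),\qquad p_t=\mathbb E\,\pi_t(g),\qquad m_t=\langle z_t,u_t\rangle\ge0.
$$

The sets $\Pi_t$ are compact, convex and decreasing in $t$. Step 1 shows that they are nonempty.

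Every copy in the support of an element of $\Pi_{t-1}$ has $Q_{j,t-2}\le2$. Repeated use of Lemma 2 gives, for these copies,

$$
Q_{j,t-1}\le8,\qquad |\xi_{jt}|\le4,\qquad Q_{jt}\le24,\qquad |\xi_{j,t+1}|\le6, \tag{13}
$$

where the last bound applies when $t<n$.

**Step 1: The potential is bounded below.** Let $e_{it}=\Delta_{t,i}-\langle a_i,v_t\rangle$ and $\|e_i\|^2=\sum_{t\le n}e_{it}^2$. Since $|e_{it}|\le2$, we have $\|e_i\|^2\le4\bar n\le\nu_{K-1}$.

Let $k_i$ be the least index with $\nu_{k_i}\ge\|e_i\|^2$. Then $\nu_{k_i}\le1+2\|e_i\|^2$. For $j=(i,k_i)$, Lemma 2 gives

$$
Q_{jn}\le2,\qquad \sum_{t\le n}\xi_{jt}^2\le2(\nu_{k_i}+1)\le4+4\|e_i\|^2.
$$

The distribution that puts mass $\lambda_i^*$ on $(i,k_i)$ therefore belongs to $\Pi_n$. By (9), $\sum_i\lambda_i^*\|e_i\|^2\le4\sum_t\langle\lambda^*,u_t\rangle$. Evaluating (5) at this distribution and taking expectations yields

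$$
\mathbb E\varphi_n\ge(\beta-32\eta^2)\sum_t\langle\lambda^*,u_t\rangle-8\eta^2=-8\eta^2. \tag{14}
$$

Also, $\varphi_0\le\ln(NK)$.

**Step 2: Change of potential in one step.** Fix the Gaussians $(g_{ks})_{s<t}$, and let $\mathbb E_t$ denote expectation over $(g_{kt})_k$. Write $\pi=\pi_{t-1}(g)$ and $\pi'=\pi_t(g)$.

Up to a constant, $-J_{t-1}(\cdot,g)$ is the relative entropy with respect to a positive distribution. It is minimized over the convex set $\Pi_{t-1}$ at $\pi$, and $\pi'\in\Pi_{t-1}$. The Pythagorean inequality for relative entropy [26] gives

$$
J_{t-1}(\pi',g)\le\varphi_{t-1}(g)-\mathrm{KL}(\pi'\|\pi).
$$

Let $\psi_j=\eta r_{jt}g_{kt}-2\eta^2\xi_{jt}^2$. The Gibbs variational inequality gives

$$
\langle\pi',\psi\rangle\le\tfrac12\mathrm{KL}(\pi'\|\pi)+\tfrac12\ln\sum_j\pi_je^{2\psi_j}.
$$

On the support of $\pi$, (13) gives $2\eta^2\xi_{jt}^2\le1$. Hence

$$
\mathbb E_te^{2\psi_j}=e^{2\eta^2r_{jt}^2-4\eta^2\xi_{jt}^2}\le e^{-2\eta^2\xi_{jt}^2}\le1-\eta^2\xi_{jt}^2.
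$$

Now $\varphi_t=J_{t-1}(\pi',g)+\beta\langle\bar\pi',u_t\rangle+\langle\pi',\psi\rangle$. Combining the last three displays with Jensen's inequality, we obtain

$$
X_t:=\varphi_{t-1}-\mathbb E_t\varphi_t+\beta\,\mathbb E_t\langle\bar\pi',u_t\rangle
\ \ge\ \tfrac12\mathbb E_t\mathrm{KL}(\pi'\|\pi)+\tfrac12\eta^2\langle\pi,\xi_t^2\rangle\ \ge\ 0. \tag{15}
$$

Put $x_t=\mathbb EX_t$. Joint convexity of relative entropy gives

$$
\mathrm{KL}(p_t\|p_{t-1})+\eta^2\langle p_{t-1},\xi_t^2\rangle\le2x_t. \tag{16}
$$

Telescoping and (14) give

$$
\sum_{t=1}^nx_t\le\ln(NK)+8\eta^2+\beta\sum_{t=1}^nm_t. \tag{17}
$$

**Step 3: Movement in one step.** Let $t<n$. For $j=(i,k)$, (4) gives

$$
\Delta_{t+1,i}=P_j+P'_j+\xi_{j,t+1},\qquad 
P_j=\sum_{s<t}C^{(k)}_{t+1,s}r_{js},\qquad P'_j=C^{(k)}_{t+1,t}r_{jt}.
$$

On the supports of $p_{t-1}$ and $p_t$, Lemma 2 and (13) give $|P_j|\le3$, $|P'_j|\le|\xi_{jt}|\le4$ and $|\xi_{j,t+1}|\le6$.

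To treat $P$, let $Y=\mathbb E_t\varphi_t-\varphi_{t-1}$, a function of $(g_{ks})_{s<t}$. Let $\theta_{ks}=C^{(k)}_{t+1,s}$ for $s<t$, so that $\|\theta\|^2\le K$. The maximizers in (5) are unique, so Danskin's theorem shows that $Y$ is Lipschitz and $C^1$, with

$$
\partial_\theta Y=\eta\langle\mathbb E_t\pi'-\pi,P\rangle,\qquad |\partial_\theta Y|\le6\eta.
$$

By (15), $Y=\beta\,\mathbb E_t\langle\bar\pi',u_t\rangle-X_t$. Both terms in this difference are nonnegative, the first because $\pi'\in\Pi_t$. Thus $\mathbb E|Y|\le x_t+\beta m_t$, and (11) yields

$$
\eta|\langle p_t-p_{t-1},P\rangle|\le R\sqrt K\,(x_t+\beta m_t)+6\eta/\bar n.
$$

Since $6\eta\le1$, we can apply (12) and (16) to the other two parts:

$$
\eta|\langle p_t-p_{t-1},P'\rangle|\le4x_t,\qquad 
\eta|\langle p_t-p_{t-1},\xi_{t+1}\rangle|\le4x_t+2x_{t+1}.
$$

**Step 4: Summation.** The vector $z_t$ is the client marginal of $p_t$. Adding the three bounds over $t<n$ and using (17),

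$$
\sum_{t<n}|\langle z_t-z_{t-1},\Delta_{t+1}\rangle|
\le\frac B\eta\big(\ln(NK)+8\eta^2\big)+\frac{2B\beta}{\eta}\sum_{t=1}^nm_t+6.
$$

The term $t=n$ is at most $2$. Since $B/\eta=2048B^2$, $8B\eta\le1$ and $2B\beta/\eta=1/32$, this proves (10). ∎

### D. PROOF OF LEMMA 5

In strongly convex mode, put $\tilde\mu=\mu/\alpha$ and $\rho=\sqrt{\omega/\tilde\mu}$. Since $\mu\omega\le1$, we have $\alpha\le1$ and $\rho\ge\alpha\omega$.

**The rounds are well defined.** If round $t\le\bar n$ reaches step (b), then $V>\ell$. The vector $\lambda^*$ from Lemma 3(b) satisfies $\langle\lambda^*,y_s\rangle\ge V>\ell$ for all $s\le t$. By (8) with $a=0$, the copies $(i,K-1)$ are never excluded. Placing $\lambda^*$ on these copies shows that $\Pi_t$ is nonempty.

The set $\Pi_t$ does not depend on $s_t$, because its new constraint is invariant under scaling and the exclusion rule uses only $Q_{j,t-1}$. The coefficients of $J_t$ are continuous in $s_t$. Hence so is its unique maximizer, and by bounded convergence so is $M_t$.

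Moreover, $0\le M_t\le\max_iy_{t,i}-\ell$. The function $\tilde\mu s^2-M_t(s)-\omega$ is therefore negative for $0<s<\rho$ and positive for large $s$. So (7) has a least positive solution, and it satisfies $s_t\ge\rho$.

In both modes $s_t\ge\alpha\omega\ge4\delta$. Lemma 1 then gives $\|\Delta_t\|_\infty\le1$, and $\|v_t\|\le1$ holds by definition.

**The bracket shrinks.** The anchor value starts at $\ell-2\omega$, never decreases, and stays below $\ell-\omega$ unless step (d) ends the phase. Also $V\le\ell+\omega$ throughout. Either stopping rule therefore gives $V-\bar h\le2\omega$.

Now suppose that $n\le\bar n$ rounds have been completed. All sums below range over these rounds. Adding the increases of the anchor value gives

$$
\sum_{t\ \rm serious}(M_t+\omega)\le2\omega/\alpha. \tag{18}
$$

**Lemma 4 applies.** Use Lemma 3(b) at the start of round $n$, when $V>\ell$. For $t\le n$ set

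$$
E_{t,i}=y_{t,i}-b_i-2\langle a_i,w_t\rangle\ge0,\qquad \bar E_t=\langle\lambda^*,E_t\rangle.
$$

Then

$$
0\le\bar E_t=\langle\lambda^*,y_t\rangle-V\le s_t\langle\lambda^*,u_t\rangle.
$$

If round $t-1$ was null, (6) gives

$$
\Delta_{t,i}-\langle a_i,v_t\rangle=\frac{E_{t-1,i}-E_{t,i}-c_t}{2\sigma_t}.
$$

The number $\langle\lambda^*,y_{t-1}-y_t\rangle=\bar E_{t-1}-\bar E_t$ lies in the interval that defines $c_t$. Hence $|c_t|\le\bar E_{t-1}+\bar E_t$, and

$$
\sum_i\lambda_i^*|\Delta_{t,i}-\langle a_i,v_t\rangle|
\le\frac{\bar E_{t-1}+\bar E_t}{\sigma_t}\le\langle\lambda^*,u_{t-1}+u_t\rangle.
$$

For all other $t$ the left side is zero. Summing proves (9).

For the analysis, define $\sigma_{n+1}$ and $\Delta_{n+1}$ by the rule of Section II with $s_{n+1}=0$. Then $\|\Delta_{n+1}\|_\infty\le1$, and Lemma 4 gives

$$
\sum_{t\ \rm null}\langle z_t-z_{t-1},\Delta_{t+1}\rangle\le H+\frac1{32}\sum_t\frac{M_t}{s_t}. \tag{19}
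$$

**Null rounds force movement.** In a null round, $y_t$ and $y_{t+1}$ come from calls with the same anchor. Their weights are

$$
\lambda=(1-\alpha)\bar\lambda+\alpha z_{t-1},\qquad \lambda'=(1-\alpha)\bar\lambda+\alpha z_t.
$$

Put $d_t=\|w_t-w_{t+1}\|$. Lemma 1 gives $\langle\bar\lambda,y_t\rangle\ge\bar h-4\delta$ and $\langle\lambda,y_{t+1}-y_t\rangle\ge\mu d_t^2/4-4\delta$. Therefore

$$
\begin{aligned}
\alpha\langle z_t-z_{t-1},y_t-y_{t+1}\rangle
&=\langle\lambda',y_t\rangle-h'+\langle\lambda,y_{t+1}-y_t\rangle\\
&\ge\alpha(\ell-\bar h+M_t)-(h'-\bar h)+\tfrac\mu4d_t^2-8\delta\\
&\ge\tfrac\alpha4(M_t+\omega)+\tfrac\mu4d_t^2.
\end{aligned}
$$

The last line uses $\ell-\bar h\ge\omega$, the failure of the test in (e), and $8\delta\le\alpha\omega/4$. Since $z_t-z_{t-1}$ is orthogonal to $\mathbf 1$,

$$
\langle z_t-z_{t-1},\Delta_{t+1}\rangle\ge\frac{M_t+\omega+(\mu/\alpha)d_t^2}{8\sigma_{t+1}}. \tag{20}
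$$

**Convex mode.** Here $\alpha=1$ and $s_t=\sigma_{t+1}=D$. Let $A=\sum_t(M_t+\omega)\ge n\omega$. Inequalities (18)–(20) give

$$
\frac{A-2\omega}{8D}\le H+\frac{A}{32D}.
$$

Thus $n\le\frac{32HD}{3\omega}+\frac83\le14HD/\omega$.

**Strongly convex mode.** For a null round, put $x=\max\{s_t,d_t\}$. By (7), the right side of (20) is at least

$$
\frac{\tilde\mu}{8}\cdot\frac{x^2}{x+s_{t+1}}
\ge\frac{\tilde\mu}{32}(3x-s_{t+1})
\ge\frac{\tilde\mu}{32}(3s_t-s_{t+1}).
$$

The first inequality is equivalent to $(x-s_{t+1})^2\ge0$.

Let $A=\sum_ts_t\ge n\rho$ and $A'=\sum_{t\ \rm serious}s_t$. Since $M_t/s_t\le\tilde\mu s_t$ and $s_{n+1}=0$, (19) gives

$$
\frac{\tilde\mu}{32}(2A-3A')\le H+\frac{\tilde\mu}{32}A,
\qquad\text{so}\qquad A\le3A'+\frac{32H}{\tilde\mu}.
$$

By (7) and (18), $A'\le\rho^{-1}\sum_{t\ \rm serious}s_t^2\le2\rho/\alpha$. Finally, $\tilde\mu\rho=\sqrt{\mu\omega/\alpha}=\alpha H$. Hence

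$$
n\le\frac6\alpha+\frac{32H}{\tilde\mu\rho}=\frac{38}{\alpha}. \qquad∎
$$

### E. PROOF OF THEOREM 1

Normalize $\zeta=1$. In both modes $\delta\le\varepsilon/192$.

**The initial bracket.** Let $(\lambda,w,y)$ and $(\lambda',w',y')$ be the first two calls, and put $x=\|w-w'\|$. We have $U(w')\le y'$, and $\lambda'$ maximizes $\langle\cdot,y\rangle$ on $\Lambda$. So initially

$$
V-\bar h\le\max_{p\in\Lambda}\langle p-\lambda',y'\rangle
\le\max_{p\in\Lambda}\langle p-\lambda',y'-y\rangle\le x+4\delta.
$$

In convex mode this is at most $3D$. In strongly convex mode, applying Lemma 1 in both orders gives

$$
\tfrac\mu2x^2-8\delta\le\langle\lambda-\lambda',y'-y\rangle\le x+4\delta.
$$

Since $\mu\delta\le1/192$, it follows that $\mu x\le2.1$, and hence $V-\bar h\le3/\mu$.

The quantity $V-\bar h$ never increases. Every phase therefore has $\omega\le D$ or $\mu\omega\le1$, according to the mode.

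**The number of calls.** Every phase has $\omega>\varepsilon/6$. In strongly convex mode this gives $\alpha\ge(6H^2\kappa^2)^{-1/3}$. Since $192\cdot6^{1/3}<350$, the hypotheses on $\delta$ imply $\delta\le\alpha\omega/32$ in both modes. Thus Lemma 5 applies.

Both bounds in that lemma are at most $84H\kappa<\bar n$, so each phase ends within the horizon. A phase with $n$ completed rounds makes at most $2n+2$ calls.

From one phase to the next, $\omega$ shrinks by a factor of at least $3/2$. Counting backward from $k=0$ for the last phase, the $k$th phase has $\omega>(3/2)^k\varepsilon/6$. The phase lengths therefore sum geometrically. The total is $O(H\kappa)$ in convex mode and $O((H\kappa)^{2/3})$ in strongly convex mode. Substituting $H=O(\ln^3(N\kappa))$ gives the stated counts.

**The final gap.** At termination, Lemma 3(a) and $q(\bar\lambda)\ge\bar h-2\delta$ give

$$
\operatorname{Gap}(w_{\rm out},\bar\lambda)\le V-\bar h+4\delta\le\varepsilon. \qquad∎
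$$

### F. PROOF OF THEOREM 2

We use random instances, so it suffices to consider deterministic algorithms. In (a) and (b), rescale so that $\zeta=D=2$ and $\varepsilon=4/\kappa$. Take $\mathcal W$ to be the unit ball.

**Part (a).** Let $N=d=k=\lceil\kappa/4\rceil-1$, so that $\varepsilon<1/k$. Draw independent uniform signs $\epsilon_i$, and let $\mathbf e_i$ be the coordinate vectors. Define

$$
\mathcal K=\operatorname{conv}\{\epsilon_i\mathbf e_i:i\le k\},\qquad 
f_i(w)=-\epsilon_iw_i+\operatorname{dist}(w,\mathcal K).
$$

These losses are convex, $2$-Lipschitz and $2$-dissimilar. In particular, the final local step may return its input.

The linear part of $F(\cdot,\lambda)$ is $1$-Lipschitz, so projecting onto $\mathcal K$ does not increase $F(\cdot,\lambda)$. A call may therefore return $\epsilon_j\mathbf e_j$, where $j$ is the first index maximizing $\lambda_j$. Its report is $-\mathbf e_j$. Each call thus reveals at most one sign.

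The centroid of the vertices of $\mathcal K$ has worst-case loss $-1/k$. An $\varepsilon$-minimizer has negative worst-case loss, and so satisfies $\epsilon_iw_i>0$ for every $i$. After at most $k-2$ calls, this has probability at most $1/4$. Hence $S\ge k-1\ge\kappa/4-2$.

**Part (b).** We first prove a statement about matrix-vector products, using Gaussian conditioning in the spirit of [27].

*Claim.* Let $G$ be an $n\times(n+1)$ standard Gaussian matrix. Suppose that an algorithm makes at most $n/50$ adaptive queries of the forms $Gx$ and $G^\top u$, and that the last is $G\hat x$ with $\hat x_{n+1}=1$. Then $\Pr(\|G\hat x\|<0.1)\le0.18$.

*Proof of the claim.* We reveal slightly more than is asked. Maintain the span $\mathcal V$ of the right queries, orthonormal vectors $u_1,\dots,u_k$ whose span $\mathcal U$ contains $G\mathcal V$, and the vectors $\rho_j=G^\top u_j$. Conditionally on what has been revealed, $G$ is distributed as

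$$
\sum_{j\le k}u_j\rho_j^\top+P_{\mathcal U^\perp}G'P_{\mathcal V^\perp}, \tag{21}
$$

where $G'$ is a fresh Gaussian matrix and $P$ denotes orthogonal projection.

Components of queries in $\mathcal U$ or $\mathcal V$ can be answered from the revealed data. It remains to treat two cases.

- For a unit left query $u\perp\mathcal U$, set $u_{k+1}=u$. Then $\rho_{k+1}$ is standard Gaussian on $\mathcal V^\perp$.
- For a unit right query $x\perp\mathcal V$, write $P_{\mathcal U^\perp}Gx=Zu_{k+1}$ with $Z>0$ and $\|u_{k+1}\|=1$. Then $Z^2$ is chi-squared with $n-k$ degrees of freedom, and $u_{k+1}$ is independent and uniform on the unit sphere of $\mathcal U^\perp$. Add $x$ to $\mathcal V$. The vector $\rho_{k+1}$ equals $Zx$ plus an independent standard Gaussian on the new $\mathcal V^\perp$.

In each case, independence of orthogonal Gaussian components preserves (21). At the end, $\|G\hat x\|^2=\sum_j\langle\rho_j,\hat x\rangle^2$.

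Consider a modified process in which each $Z^2$ has $n+1-k$ degrees of freedom and all other rules are unchanged. With $a=(n-k)/2$ and $\Psi$ the logarithm of the gamma function, the relative entropy from the original chi-squared law to the modified one is

$$
\Psi(a+\tfrac12)-\Psi(a)-\tfrac12\Psi'(a)\le\tfrac18\Psi''(a)\le\tfrac18(a^{-1}+a^{-2})\le\frac1n.
$$

By the chain rule and Pinsker's inequality, the two processes are within total variation distance $0.1$.

The modified process can be generated from a square standard Gaussian matrix $\tilde G$ of order $n+1$. Run the same revealing procedure on $\tilde G$, with its own orthonormal vectors $\tilde u_j\in\mathbb R^{n+1}$ and with $\rho_j=\tilde G^\top\tilde u_j$. For a new left query, take any new orthogonal unit vector $\tilde u_{k+1}$. For a new right query, use the same $x$, and draw the vector $u_{k+1}\in\mathbb R^n$ shown to the algorithm independently and uniformly from the unit sphere of $\mathcal U^\perp$.

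In this realization,

$$
\sum_j\langle\rho_j,\hat x\rangle^2=\|\tilde G\hat x\|^2.
$$

Since $\hat x_{n+1}=1$, the norm $\|\tilde G\hat x\|$ is at least the distance from the last column of $\tilde G$ to the span of the other columns. That distance is the absolute value of a standard Gaussian, and is below $0.1$ with probability at most $0.08$. Adding the total variation distance proves the claim.

Now let $n$ be the largest integer with $1/(400n^{3/2})>\varepsilon$, so that $n=\Theta(\kappa^{2/3})$. Let $G_i$ be the rows of $G$ and put $c_0=1/(20\sqrt n)$. Define $2n$ affine losses on the unit ball of $\mathbb R^n$ by

$$
f_{\pm i}(w)=\pm\frac{\langle G_i,(w,c_0)\rangle}{2\sqrt n}.
$$

With probability $1-o(1)$, all rows have norm at most $2\sqrt n$, and the losses are then $1$-Lipschitz.

The kernel of $G$ has the law of the line spanned by a standard Gaussian vector $\gamma\in\mathbb R^{n+1}$. With probability at least $0.92-o(1)$, we have $|\gamma_{n+1}|\ge0.1$ and $\|\gamma\|\le2\sqrt n$. The kernel then contains a point $(w^*,c_0)$ with $\|w^*\|\le1$. For large $n$, the instance is therefore admissible and has optimal value $0$ with probability at least $0.9$.

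One left query reveals the whole affine function $F(\cdot,\lambda)$, and one right query gives a loss report. So two queries simulate a regularized call, and one simulates the final local step. Append the query $\hat x=(w/c_0,1)$, where $w$ is the output. If $2S+2\le n/50$, the claim shows that with probability at least $0.82$,

$$
\max_{i,\pm}f_{\pm i}(w)\ge\frac{c_0\|G\hat x\|}{2n}\ge\frac1{400n^{3/2}}>\varepsilon.
$$

With probability at least $0.72$, the instance is admissible and the algorithm fails. This contradicts the success guarantee, so $S=\Omega(n)=\Omega(\kappa^{2/3})$.

**Part (c).** Scale the instances of (b) to have dissimilarity $\zeta$ on the ball of radius $\sqrt{2\varepsilon/\mu}$, with target accuracy $2\varepsilon$. Add $\frac\mu2\|w\|^2$ to every loss. The new losses are $\mu$-strongly convex and $\zeta$-dissimilar.

The added term lies in $[0,\varepsilon]$, so an $\varepsilon$-minimizer of the new problem is a $2\varepsilon$-minimizer of the affine problem. Every call to the new losses, as well as the final local step, is a regularized call to the affine ones. Part (b) applies with parameter

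$$
\frac{\zeta\sqrt{8\varepsilon/\mu}}{2\varepsilon}=\frac{\sqrt2\,\zeta}{\sqrt{\mu\varepsilon}},
$$

which gives the stated bound. ∎
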